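# Polylogarithmic Forgetting on Noisy Data in Misspecified Hidden Markov Models with Linearly Independent Emissions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a hidden Markov model (HMM) from short windows of data relies on the forward recursion forgetting its starting point at every parameter value the optimizer visits. If $\sigma>0$ is the smallest transition probability, the standard guarantee needs windows of length about $1/\sigma$. For high-frequency data this is comparable to the whole series. We prove that observation noise shortens the required window exponentially. Fix the number of states $N$, let the state-dependent densities be positive and linearly independent, and let the data be an arbitrary signal observed with independent, uniformly nondegenerate noise. The forgetting time is then $O(\log^{2N-2}(1/\sigma))$, even though the model need not describe the data. If the noise moves all $N-1$ log density ratios freely, the bound improves to $O(\log^2(1/\sigma))$, and the exponent 2 is optimal. For analytic models of fixed size that satisfy these conditions uniformly, with $\sigma\ge T^{-O(1)}$, one near-linear pass over $T$ observations then suffices with high probability. Afterwards, each likelihood evaluation, Baum–Welch update or global maximization takes $\log^{O(1)}T$ operations, to inverse-polynomial absolute error in the objective.

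## 1 Introduction

The likelihood of an HMM is computed by a recursion through the entire time series. Each iteration of the Baum–Welch algorithm (Baum et al., 1970) therefore takes time proportional to the number of observations $T$. Sidrow et al. (2023), motivated by high-frequency biologging, seek parameter updates that avoid this cost without distorting the likelihood or tuning a buffer. Their algorithm refreshes forward and backward messages locally and takes variance-reduced steps. It still makes repeated passes, and its convergence theorem excludes the local refresh.

Methods that work locally depend on *forgetting*: distant observations must have little influence on the current state. This is explicit for buffered methods (Foti et al., 2014; Ye et al., 2017; Aicher et al., 2019). The standard bound on the forgetting time under misspecification is of order $1/\sigma$ (Le Gland and Mevel, 2000; see Fischer, 2026, for a recent use). Rules based on the spectral gap (Ou et al., 2018) give the same order for a chain that switches at rate $\sigma$. Sidrow et al. simulate high-frequency sampling by holding the expected number of switches at 100 as $T$ grows. Then $\sigma\asymp1/T$, and these buffers are proportional to the data set.

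When the data come from the model being evaluated, informative observations can replace mixing (Atar and Zeitouni, 1997; Chigansky, 2006; van Handel, 2009). In particular, Golowich et al. (2022) obtain exponential forgetting from linearly independent emissions, with no condition on the transitions. An optimizer, however, evaluates incorrect parameters. Two states can then fit the data equally poorly, so that the evidence does not drift in favor of either.

We show that the fluctuations of the evidence are enough. For fixed $N$, positive linearly independent densities and conditionally independent noisy observations, the forgetting time is polynomial in $\log(1/\sigma)$. This holds for all positive transition matrices, including covariate-dependent ones. Under an additional analyticity condition, it lets us replace the data by a summary of polylogarithmic size that reproduces the likelihood to high accuracy.

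Section 2 reviews forgetting. Section 3 states the results and shows their limits. Section 4 applies them to Gaussian models and to the partial E step. All proofs are in the appendices.

## 2 Background

### 2.1 Hidden Markov Models

Consider an HMM with $N\ge2$ states, initial row vector $\delta$, transition matrices $\Gamma_t$, and strictly positive state-dependent densities $f^{(1)},\dots,f^{(N)}$. All depend on a parameter $\phi$. With $P(y)=\operatorname{diag}(f^{(1)}(y),\dots,f^{(N)}(y))$, put

$$M_{s,t}=\Gamma_{s+1}P(Y_{s+1})\cdots\Gamma_tP(Y_t),\qquad \alpha_t=\delta P(Y_1)M_{1,t}.$$

The log-likelihood is $\ell(\phi)=\log(\alpha_T\mathbf 1)$, where $\mathbf 1$ is a column of ones. A Baum–Welch update maximizes $Q(\phi'\mid\phi)=\mathbb E_\phi[\log p(\mathbf X,\mathbf Y;\phi')\mid\mathbf Y]$ over $\phi'$, where $\mathbf X$ is the hidden path.

### 2.2 Forgetting and Buffers

For a vector $v$, let $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The Hilbert distance between positive vectors is $d_H(x,x')=\operatorname{osc}\log(x'/x)$. If both vectors sum to one, their entries agree to within a factor $e^{d_H(x,x')}$. Multiplication by a nonnegative matrix with no zero column never increases $d_H$.

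The diameter of a positive matrix is the largest distance between two of its rows:

$$\operatorname{diam}M=\max_{i,i',j,j'}\log\frac{M_{ij}M_{i'j'}}{M_{ij'}M_{i'j}}.$$

We have $d_H(xM,x'M)\le\operatorname{diam}M$, and Birkhoff (1957) proved that

$$d_H(xM,x'M)\le\tanh\!\left(\tfrac14\operatorname{diam}M\right)d_H(x,x').\tag{1}$$

The diameter is unchanged by transposition. Thus $\operatorname{diam}M_{s,s+n}$ bounds the error left by a buffer of length $n$ in either direction. If all transition probabilities are at least $e^{-W}$, applying (1) at each step gives a forgetting time of order $e^W$.

### 2.3 Random Fields and Random Matrices

A two-state HMM is an Ising chain in a random field. A switch costs about $W$, while the evidence in $n$ observations fluctuates by $\sqrt n$. The argument of Imry and Ma (1975) therefore predicts a characteristic length $W^2$. Collin et al. (2024) study this scale rigorously for the homogeneous Ising chain.

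For general spin systems, Aizenman and Wehr (1990) and Dario et al. (2024) control how boundary conditions affect spatial averages. Our problem needs more, since two hidden paths may differ at every time and still have equal averages. Atnip et al. (2023) obtain Lyapunov gaps for nonstationary matrix products when every matrix entry is perturbed. Our noise is diagonal and may be one-dimensional or discrete.

## 3 Forgetting and Sub-linear Inference

### 3.1 Noise-Induced Forgetting

Write

$$w(y)=\left(\frac{f^{(i)}(y)}{\max_jf^{(j)}(y)}\right)_{i\le N},\qquad \xi(y)=\left(\log\frac{f^{(i)}(y)}{f^{(N)}(y)}\right)_{i<N}.$$

Probabilities below refer to the true law of the data.

**Theorem 1.** *Let $W\ge1$ and $0<\kappa<1$. Assume the following.*

1. *Every entry of every $\Gamma_t$ is at least $e^{-W}$.*
2. *There are a random signal $\mathcal S$, which determines the $\Gamma_t$, and a probability measure $\nu$ such that, given $\mathcal S$, the $Y_t$ are independent and $\mathbb P(Y_t\in\cdot\mid\mathcal S)\ge\kappa\nu(\cdot)$.*
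3. *For $Y\sim\nu$, at least one of the following holds:*
   - *(a) $w(Y)\in[\kappa,1]^N$ almost surely, and $\mathbb E(u\cdot w(Y))^2\ge\kappa^2\|u\|^2$ for all $u\in\mathbb R^N$;*
   - *(b) the law of $\xi(Y)$ dominates $\kappa$ times the uniform law on a cube of side $\kappa$ in $\mathbb R^{N-1}$.*

*Then for all $s\ge1$, $n\le T-s$ and positive vectors $x,x'$,*

$$\mathbb E\,d_H(xM_{s,s+n},x'M_{s,s+n})\le2e^{-n/\tau}d_H(x,x'),\qquad \tau=\begin{cases}CW^{2N-2}&\text{under (a)},\\ CW^2&\text{under (b)},\end{cases}$$

*where $C$ depends only on $N$ and $\kappa$.*

Condition 2 allows a nonstationary signal with arbitrary serial dependence and any switching rate. Condition 3(a) is a quantitative form of linear independence, the usual identifiability assumption. Condition 3(b) requires the noise to act in every direction of the log density ratios.

The rows of $\Gamma_{s+1}P(Y_{s+1})$ are within distance $2W$ of each other. Conditioning on $\mathcal S$ and $Y_{s+1}$ and applying the theorem to each pair of rows gives

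$$\mathbb E\operatorname{diam}M_{s,s+n}\le4N^2We^{-(n-1)/\tau}.\tag{2}$$

So, with probability at least $1-\varepsilon$, buffers of length $O(\tau\log(TW/\varepsilon))$ give all smoothing probabilities to relative error $\varepsilon$.

### 3.2 Parameter Updates Without Revisiting the Data

Short memory makes the log-likelihood nearly polynomial on cells of inverse-polylogarithmic width. Algorithm 1 accumulates these polynomials. Huggins et al. (2017) use polynomial summaries in a similar way for independent data.

> **Algorithm 1.** Input: a set of cell centers, a buffer length $n$ and a degree $m$.
>
> Set $\Pi_c=0$ for each center $c$. For $t=1,\dots,T$ and each $c$:
>
> 1. Start the forward recursion from a vector of ones at time $t-n-1$. If $t\le n+1$, use the true initial condition instead.
> 2. Run it to time $t$ with power series in $\phi-c$ truncated at degree $m$, obtaining $\tilde\alpha_{t-1}$ and $\tilde\alpha_t$.
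> 3. Add $\tilde\ell_t=\log(\tilde\alpha_t\mathbf 1/\tilde\alpha_{t-1}\mathbf 1)$ to $\Pi_c$. The denominator is 1 when $t=1$.

We count real arithmetic operations, comparisons, exponentials and logarithms. We call $\log\delta^{(i)}$, $\log\Gamma_t^{(i,j)}$ and $\log f^{(i)}(Y_t)$ the *log factors*.

**Theorem 2.** *Fix $N$, $\kappa$, the parameter dimension $q$ and an exponent $a\ge1$. Let $0<\varepsilon<1$ and $b=2+\log(T/\varepsilon)$. Assume the following.*

1. *The parameter set $\Phi\subset[-b^a,b^a]^q$ is a given union of at most $b^a$ closed boxes.*
2. *The conditions of Theorem 1 hold at every $\phi\in\Phi$, with $W\le b^a$.*

*Then, outside an event of probability $\varepsilon$, the conclusions below hold whenever the observed data also satisfy the following condition.*

3. *Each log factor extends holomorphically to the polydisc of radius $b^{-a}$ about each point of $\Phi$. It is real at real points and has modulus at most $b^a$. Its degree-$m$ Taylor polynomial at a point of $\Phi$ can be computed in $(mb)^a$ operations.*

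*One pass, using $Tb^C$ operations and $b^C$ memory, produces a summary of $b^C$ bits, where $C=C(N,\kappa,q,a)$. From this summary alone, each of the following takes $b^C$ operations:*

- *evaluating $\ell(\phi)$, its first and second derivatives, or $Q(\phi'\mid\phi)$ to absolute error $\varepsilon$, for any $\phi,\phi'\in\Phi$;*
- *finding a point of $\Phi$ at which $\ell$, or $Q(\cdot\mid\phi)$, is within $\varepsilon$ of its global maximum over $\Phi$.*

The error refers to the total log-likelihood, not its average over $t$. The guarantee holds for all parameters simultaneously, so queries may be chosen adaptively. No closed-form M step is needed.

### 3.3 Limits of the Results

**Theorem 3.**

1. *(The exponent 2.) Take two unit-variance normal states with means $\pm1$ and switching probability $e^{-W}$. Let the data be independent standard normal. There are $x,x'$ at distance 1 such that, for $1\le n\le e^{W/2}/80$,*
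$$\mathbb E\,d_H(xM_{s,s+n},x'M_{s,s+n})\ge\tfrac14e^{-80n/W^2}.$$
2. *(Linear independence.) Suppose the densities are linearly dependent and $W\ge\log(2N)$. There are a transition matrix with entries at least $e^{-W}$ and vectors $x,x'$ at distance 1 whose distance stays at least $1/2$ for $c(N,\kappa)e^W$ steps. This holds on every sequence with $w(y_t)\in[\kappa,1]^N$.*
3. *(Noise.) Take two unit-variance normal states with means $\mu\pm1$, switching probability $1/T$ and uniform $\delta$. Let $T$ be a large fourth power. A summary that determines $\ell(\mu)$ to within 1, for all $\mu\in[0,2]$ and all data in $[0,4]^T$, needs at least $T^{1/4}$ bits.*

## 4 Practical Considerations

### 4.1 Gaussian Models at High Frequency

Suppose that, given the signal, the $Y_t\in\mathbb R^d$ are independent normal vectors, with $d$ fixed. Let their means be bounded and their covariance eigenvalues be bounded away from zero and infinity. Condition 2 of Theorem 1 then holds with $\nu$ uniform on any fixed cube. This includes the simulation design of Sidrow et al. (2023) at every sampling frequency.

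Fit an $N$-state normal HMM with diagonal covariances. Restrict the means and log variances to a fixed finite union of compact boxes on which no two states coincide. Distinct normal densities are linearly independent (Yakowitz and Spragins, 1968). By analyticity they remain so on the cube, and compactness gives condition 3(a) with a uniform $\kappa$.

Let the transition logits be linear in a fixed number of bounded covariates, which we include in the signal. Allow the coefficients and the initial logits to be of size $O(\log T)$. Condition 3 of Theorem 2 holds when $\max_t\|Y_t\|=O(b)$, which has probability at least $1-\varepsilon$. Theorem 2 therefore applies with probability at least $1-2\varepsilon$.

Condition 3(b) holds at any parameter for which $\xi(\cdot)$ has a Jacobian of rank $N-1$ somewhere. An example is a model with a common covariance and affinely independent means.

### 4.2 Checking the Buffer

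The proof of Theorem 2 uses randomness only to show that all windows of a certain length have diameter at most 1 at the cell centers. This can be checked during the pass. If $\kappa$ is unknown, one can double the window length, refine the cells accordingly, and repeat until the check succeeds.

### 4.3 The Partial E Step

Hold $\phi$ fixed and apply the local message updates of Sidrow et al., visiting every index once per epoch in any order. By induction, after $n$ epochs each forward message is either exact or of the form $xM_{t-n,t}$. The same holds for backward messages in reversed time. Under the conditions of Theorem 1, (2) shows that $O(\tau\log(TW/\varepsilon))$ epochs bring arbitrary positive stale messages within distance $\varepsilon$ of the correct ones, with probability at least $1-\varepsilon$.

## 5 Discussion

A slowly mixing hidden chain need not give the likelihood a long memory. Under the noise and independence conditions of Theorem 1, the memory is polylogarithmic in the inverse of the smallest transition probability, at incorrect parameters as well as correct ones.

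Several limitations remain. We have not determined whether the exponent $2N-2$ is needed under condition 3(a) when $N\ge3$. Structural zeros, such as those in the killer whale model of Sidrow et al., are not covered. The constants deteriorate as two fitted states merge. Finally, the exponent in Theorem 2 grows with the model size, so that theorem is a complexity result and we make no claim about practical running times.

## Appendix A: Proof of Theorem 1

Constants $c,C$ depend only on $N$ and $\kappa$. Call a positive matrix *$F$-flat* if its largest entry is at most $e^F$ times its smallest.

Until Section A.3, let $F\ge1$, let $A_0,A_1,\dots$ be arbitrary deterministic $F$-flat $N\times N$ matrices, and let $D_1,D_2,\dots$ be independent and identically distributed diagonal matrices. In case (a), $D_t=\operatorname{diag}(w_t)$, where $w_t$ has the law of $w(Y)$ under $\nu$. In case (b), $D_t=\operatorname{diag}(e^{\xi_t},1)$, where $\xi_t$ is uniform on the cube. The products

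$$A_{s,t}=A_sD_{s+1}A_{s+1}\cdots D_tA_t$$

are $2F$-flat, because their first and last factors are $F$-flat. Our goal is to find an $n$, independent of the sequence $(A_t)$, such that

$$\mathbb E\,d_H(xA_{0,n},x'A_{0,n})\le\tfrac12d_H(x,x')\quad\text{for all positive }x,x'.\tag{3}$$

### A.1 Noise in Every Direction

We follow the principle of Aizenman and Wehr, comparing the effect of a small external field with the fluctuations of a log partition function. The new ingredient is a field that is chosen from past observations so that it follows the surviving memory.

**Lemma 1.** *In case (b), (3) holds for some $n\le CF^2$.*

*Proof.* Fix a positive $x$ and a vector $v\in[0,1]^N$. With products and quotients of vectors taken entrywise, set

$$x_t=xA_{0,t},\qquad v_t=\frac{(xv)A_{0,t}}{xA_{0,t}}\in[0,1]^N.$$

The summands of $x_n\mathbf 1$ define a Markov law on paths $(X_0,\dots,X_{n+1})$, where $D_t$ acts on $X_t$. Write $\langle\cdot\rangle_j$ for expectation under this law given $X_{n+1}=j$. Since $v_{t-1}(i)$ is the conditional mean of $v(X_0)$ given $X_t=i$, the Markov property gives

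$$\langle v_{t-1}(X_t)\rangle_j=v_n(j),\qquad 1\le t\le n.\tag{4}$$

Let $h_t=(v_{t-1}(i)-v_{t-1}(N))_{i<N}$, which depends only on $\xi_1,\dots,\xi_{t-1}$. Fix a smooth $\psi\ge0$, compactly supported inside the cube, with $\mathbb E\psi(\xi_t)=1$. Regard $Z=\log(x_n\mathbf 1)$ as a function of $(\xi_t)_{t\le n}$, and let $Z_\pm$ be its value at $(\xi_t\pm\eta\psi(\xi_t)h_t)_{t\le n}$.

Flatness of $A_n$ gives $\log x_n(j)\ge Z-F-\log N$. Jensen's inequality and (4) then give, for every $j$,

$$Z_\pm\ge Z-F-\log N\pm\eta\sum_t\psi(\xi_t)\big(v_n(j)-v_{t-1}(N)\big).$$

Choose $j$ to maximize $v_n$ for the plus sign and to minimize it for the minus sign. Since $\sum_t\psi(\xi_t)$ has mean $n$ and variance at most $Cn$,

$$\mathbb E(Z_++Z_--2Z)\ge\eta n\,\mathbb E\operatorname{osc}v_n-C\eta\sqrt n-CF.\tag{5}$$

We next bound the left side from above. Put $m_t=h_t\cdot\nabla\psi(\xi_t)$. These are bounded martingale differences, because $\mathbb E\nabla\psi(\xi_t)=0$. For small $\eta$ and fixed $h_t$, the map $\xi\mapsto\xi\pm\eta\psi(\xi)h_t$ is increasing along lines parallel to $h_t$ and is the identity near the boundary. It is therefore a diffeomorphism of the cube. The joint map is triangular, with Jacobian $J_\pm=\prod_t(1\pm\eta m_t)$. Hence $\mathbb EJ_\pm=1$ and $\mathbb E(J_\pm Z_\pm)=\mathbb EZ$. Rearranging,

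$$\mathbb E(Z_++Z_--2Z)=-\mathbb E\big[(J_++J_--2)(Z-\mathbb EZ)\big]-\sum_\pm\mathbb E\big[(J_\pm-1)(Z_\pm-Z)\big].\tag{6}$$

The elementary symmetric polynomials satisfy $e_k(m_1,\dots,m_n)=\sum_tm_te_{k-1}(m_1,\dots,m_{t-1})$. Martingale orthogonality and induction on $k$ give $\|e_k\|_{L^2}\le(C\sqrt n)^k$. Since $J_\pm=\sum_k(\pm\eta)^ke_k$, for $\eta\sqrt n\le c$ we obtain

$$\|J_\pm-1\|_{L^2}\le C\eta\sqrt n,\qquad\|J_++J_--2\|_{L^2}\le C\eta^2n.$$

Changing one $\xi_t$ changes $Z$ by at most $C$, so $\operatorname{Var}Z\le Cn$ by the Efron–Stein inequality. Also $|Z_\pm-Z|\le C\eta n$. Thus (6) is at most $C\eta^2n^{3/2}$. Combining this with (5) at $\eta=F^{1/2}n^{-3/4}$ gives

$$\mathbb E\operatorname{osc}v_n\le C(F^2/n)^{1/4}\le\tfrac12$$

when $n$ is a sufficiently large multiple of $F^2$. By rescaling, $\mathbb E\operatorname{osc}v_n\le\frac12\operatorname{osc}v$ for every real vector $v$.

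Finally take $v=\log(x'/x)$. The derivative of $\log((xe^{\lambda v})A_{0,n})$ in $\lambda$ is the vector $v_n$ for the initial vector $xe^{\lambda v}$. Integrating over $\lambda\in[0,1]$ proves (3). ∎

### A.2 Linearly Independent Emissions

Here the noise cannot imitate an arbitrary field. We instead show that it lowers the approximate rank of the product, one dimension at a time.

Let $s_1\ge s_2\ge\cdots$ denote singular values and $\|\cdot\|$ the spectral norm. Put $g_r(M)=\log(s_1(M)/s_r(M))$, with $g_{N+1}=\infty$.

**Lemma 2.** *Let $M$ be $F$-flat.*

1. *For nonzero nonnegative $N\times N$ matrices $X,X'$, we have $g_r(XMX')\ge g_r(M)-F-\log N$.*
2. *If $g_{r+1}(M)\ge L$, some matrix of rank at most $r$ approximates $M$ with entrywise relative error at most $Ne^{F-L}$.*

*Proof.* Let $m$ be the smallest entry of $M$, so that $s_1(M)\le Ne^Fm$. Entrywise, $XMX'\ge m(X\mathbf 1)(\mathbf 1^\top X')$. Therefore $s_1(XMX')\ge m\|X\|\|X'\|$, while $s_r(XMX')\le\|X\|s_r(M)\|X'\|$. This proves part 1. For part 2, truncating the singular value decomposition changes each entry by at most $s_{r+1}(M)\le Ne^{F-L}m$. ∎

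For an $r\times r$ matrix $G$, let $\chi(G)=g_r(G)$. Let $\operatorname{sp}(G)$ be the log ratio of the largest to the smallest modulus of an eigenvalue. Both are infinite if $G$ is singular. The function $\chi$ is subadditive under products and invariant under inversion, and $\operatorname{sp}\le\chi$.

**Lemma 3.** *Let $G_1,\dots,G_k$ be independent random $r\times r$ matrices with bounded $\chi(G_j)$, and let $(G_j')$ be an independent copy of the sequence. Then*

$$\mathbb E\,\chi(G_1\cdots G_k)^2\ge\frac1{4r}\sum_j\mathbb E\operatorname{sp}(G_j'^{-1}G_j)^2.$$

*Proof.* Consider the positive definite matrices of determinant one, with distance $\varrho(B,B')=\|\log(B^{-1/2}B'B^{-1/2})\|_{\mathrm{Frob}}$. This is a complete space of nonpositive curvature (Bhatia, 2007, Chapter 6). Invertible matrices act on it isometrically by $G\cdot B=|\det G|^{-2/r}GBG^\top$. A singular value decomposition gives

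$$\chi(G)\le\varrho(I,G\cdot I)\le\sqrt r\,\chi(G).$$

Consequently, for every $B$,

$$\varrho(G'\cdot B,G\cdot B)\ge\chi(B^{-1/2}G'^{-1}GB^{1/2})\ge\operatorname{sp}(G'^{-1}G).$$

We use the variance inequality for such spaces (Sturm, 2003, Section 4). It states that each square-integrable random point $R$ has a barycenter $\bar R$ with

$$\mathbb E\varrho(B,R)^2\ge\varrho(B,\bar R)^2+\operatorname{Var}R\quad\text{for all }B,$$

where $\operatorname{Var}R=\min_B\mathbb E\varrho(B,R)^2$. For $G$ independent of $R$, apply it at $G^{-1}\cdot B$ and use the triangle inequality:

$$\mathbb E\varrho(B,G\cdot R)^2\ge\operatorname{Var}R+\mathbb E\varrho(B,G\cdot\bar R)^2\ge\operatorname{Var}R+\tfrac14\mathbb E\operatorname{sp}(G'^{-1}G)^2.$$

Minimize over $B$ and iterate from $G_k$ down to $G_1$, starting with $R=I$. ∎

The next lemma is the main step. It shows that a product of positive rank-$r$ matrices cannot reliably keep all $r$ directions.

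**Lemma 4.** *Let $2\le r\le N$, $L\ge1+\log N$ and $p=\kappa^4/(4N^2)$. Let $S_0,\dots,S_k$ be deterministic $L$-flat matrices of rank at most $r$. There is $C_0=C_0(N,\kappa)$ such that, in case (a), $k\ge C_0L^2$ implies*

$$\mathbb P\big(g_r(S_0D_1S_1\cdots D_kS_k)\ge L\big)\ge p.$$

*Proof.* Let $\mathcal E$ be the complementary event, and suppose that $\mathbb P(\mathcal E)>1-p$. Every $S_j$ then has rank $r$. Take thin singular value decompositions $S_j=U_j\Sigma_jV_j^\top$ and put $G_j=V_{j-1}^\top D_jU_j\Sigma_j$. These $r\times r$ matrices are independent, and

$$g_r(S_iD_{i+1}\cdots D_jS_j)=\chi(\Sigma_iG_{i+1}\cdots G_j).$$

On $\mathcal E$, Lemma 2 bounds the left side by $4L$ for all $i\le j$. The case $i=j$ bounds $\chi(\Sigma_i)$. Therefore

$$\chi(G_{i+1}\cdots G_j)\le8L\quad\text{for all }i<j,\text{ on }\mathcal E.\tag{7}$$

*Step 1: an upper bound.* Condition each $D_j$ on $\chi(G_j)\le8L$, and call the resulting law $\mathbb P_*$. The factors remain independent, and $\mathbb P_*(\mathcal E)\ge1/2$.

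Read $G_1,\dots,G_k$ in order, cutting whenever the product since the last cut has $\chi>8L$. Each piece has $\chi\le16L$. By (7) and independence, each further cut has conditional probability at most $1/2$. Hence

$$\mathbb E_*\chi(G_1\cdots G_k)^2\le6(16L)^2.\tag{8}$$

*Step 2: most factors lose almost nothing.* Fix any outcome $(w_1',\dots,w_k')\in\mathcal E$, with matrices $G_j'$ and full product $M'$. Consider the Markov law on $(X_0,\dots,X_{k+1})$ proportional to

$$\prod_{j=0}^kS_j(X_j,X_{j+1})\prod_{j=1}^kw_j'(X_j).$$

Let $\pi_j$ be its marginals, and define

$$K_j(i,i')=\frac{\Pr(X_j=i,X_{j+1}=i')}{\sqrt{\pi_j(i)\pi_{j+1}(i')}}.$$

Cauchy–Schwarz gives $\|K_j\|\le1$. Since $K_j\sqrt{\pi_{j+1}}=\sqrt{\pi_j}$, the product $K_0\cdots K_k$ has norm exactly one.

Let $a_j,\beta_j$ be the forward and backward weights at $X_j$, both excluding $w_j'$, and set $w_0'=w_{k+1}'=1$. Then

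$$K_j=\operatorname{diag}(y_j)S_j\operatorname{diag}(z_{j+1}),\qquad y_j=\sqrt{w_j'a_j/\beta_j},\quad z_j=\sqrt{w_j'\beta_j/a_j}.\tag{9}$$

Because $z_jy_j=w_j'$, we have $K_0\cdots K_k=\operatorname{diag}(y_0)M'\operatorname{diag}(z_{k+1})$. The two outer vectors are the inverse square roots of the row and column sums of the $2L$-flat matrix $M'$. Each diagonal factor thus has condition number at most $e^L$, and $s_r(K_0\cdots K_k)\ge e^{-3L}$.

The quantity $s_1\cdots s_r$ is submultiplicative, and for a contraction it is at most $s_r$. Grouping the $K_j$ into consecutive pairs, in each of the two possible ways, gives

$$\sum_{j=1}^k-\log s_r(K_{j-1}K_j)\le6rL.$$

Put $\eta=\kappa^2/(32N^2)$. If $C_0$ is large, at least $k/2$ indices satisfy $s_r(K_{j-1}K_j)\ge1-\eta^2$.

*Step 3: noise separates the eigenvalues at these indices.* Fix such an index $j$. Write $K_{j-1}=OX^\top$ and $K_j=\tilde X\tilde O^\top$, where $O,\tilde O$ have $r$ orthonormal columns and $X,\tilde X$ are $N\times r$ contractions. By the polar decomposition, we may choose $\tilde O$ so that $X^\top\tilde X$ is symmetric with eigenvalues in $[1-\eta^2,1]$. Then

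$$(X-\tilde X)^\top(X-\tilde X)\preceq2\eta^2I.$$

Draw a fresh $w_j$ and put $\Lambda=\operatorname{diag}(w_j/w_j')$, so that $0\prec\Lambda\preceq\kappa^{-1}I$. By (9), $G_j=R\,X^\top\Lambda\tilde X\,\tilde R$ for matrices $R,\tilde R$ that do not depend on $w_j$. They are invertible because $G_j'$ is. It follows that $G_j'^{-1}G_j$ is similar to $(X^\top\tilde X)^{-1}X^\top\Lambda\tilde X$. This matrix is within $2\eta/\kappa$ in norm of the positive semidefinite matrix

$$H=X^\top\Lambda X=\sum_i\frac{w_j(i)}{w_j'(i)}x_ix_i^\top,$$

where $x_i^\top$ is row $i$ of $X$.

Since $\sum_i\|x_i\|^2\ge r(1-\eta^2)^2\ge1$, some $i$ has $\|x_i\|^2\ge1/N$. Choose unit vectors $e\parallel x_i$ and $e'\perp x_i$. Then

$$e^\top He-e'^\top He'=u\cdot w_j$$

for a fixed vector $u$ with $u_i\ge1/N$. This quantity is at most $1/\kappa$ in absolute value. By condition 3(a), its second moment is at least $\kappa^2/N^2$. So with probability at least $3p$, the extreme eigenvalues of $H$ differ by at least $\kappa/(2N)$.

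Apply the Bauer–Fike theorem along the segment from $H$ to the perturbed matrix. By continuity of the spectrum, each eigenvalue of $H$ is within $4r\eta/\kappa\le\kappa/(8N)$ of an eigenvalue of $G_j'^{-1}G_j$. On the event just described, two eigenvalues of the latter therefore have moduli differing by at least $\kappa/(4N)$. All moduli are at most $2/\kappa$, so

$$\operatorname{sp}(G_j'^{-1}G_j)\ge\kappa^2/(8N).$$

The conditioning in Step 1 removes probability at most $p$ from the law of $w_j$. This bound thus holds with probability at least $2p$ under $\mathbb P_*$.

*Step 4: the contradiction.* Draw $(w_j')$ from $\mathbb P_*$. It lies in $\mathcal E$ with probability at least $1/2$. Steps 2 and 3 and Lemma 3 now give $\mathbb E_*\chi(G_1\cdots G_k)^2\ge ck$. This contradicts (8) when $C_0$ is large. ∎

**Lemma 5.** *In case (a), (3) holds for some $n\le CF^{2N-2}$.*

*Proof.* Let $t_r(L)$ be the supremum, over all $F$-flat sequences, of

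$$\mathbb E\min\{t\ge0:g_r(A_{0,t})\ge L\}.$$

Thus $t_{N+1}=0$. Put $L_0=2F+3+\log N$. We claim that, for $L\ge L_0$ and $2\le r\le N$,

$$t_r(L)\le CL^2\big(1+t_{r+1}(C_1L)\big).\tag{10}$$

Let $k=\lceil9C_0L^2\rceil$. An *attempt* proceeds as follows. Multiply factors until the product $S_0$ has $g_{r+1}\ge C_1L$. Skip the next diagonal matrix and build $S_1$ in the same way, starting from the next $A_t$. Continue through $S_k$. The expected length is at most $(k+1)(1+t_{r+1}(C_1L))$.

The stopping positions are determined by the unskipped matrices. Given those positions and matrices, the $k$ skipped matrices are therefore independent, with their original law.

By Lemma 2, each $S_j$ has an approximation of rank at most $r$ with entrywise relative error at most $\zeta=e^{L-C_1L}$. Choose $C_1$ so that $(1+\zeta)^{k+1}-1\le e^{-3L}$. The approximations are then positive and $3L$-flat. Let $M$ be the full product over the attempt, including the skipped matrices, and let $\tilde M$ be the same product with the approximations. Positivity gives $\|M-\tilde M\|\le e^{-3L}\|M\|$.

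By Lemma 4, $g_r(\tilde M)\ge3L$ with conditional probability at least $p$. In that case $s_r(M)\le3e^{-3L}s_1(M)$, so $g_r(M)\ge2L$. By Lemma 2, any product containing this attempt has $g_r\ge L$. Repeating attempts on consecutive disjoint stretches until one succeeds proves (10).

Iterating (10) gives $t_2(L_0)\le CF^{2N-2}$. When $g_2(A_{0,t})\ge L_0$, Lemma 2 puts $A_{0,t}$ within entrywise relative error $e^{-3}$ of a rank-one matrix, so its diameter is at most 1. By Markov's inequality, this happens by time $\lceil4t_2(L_0)\rceil$ with probability at least $3/4$. By (1), the expected contraction factor is at most $\frac14+\frac34\cdot\frac14<\frac12$. ∎

### A.3 Completion of the Proof

Condition on $\mathcal S$. By conditions 2 and 3, we may generate the matrices $P(Y_t)$, up to scalar factors, as follows. Independently mark each time with probability $\kappa^2$. At a marked time draw from the law of $D_t$, and at an unmarked time draw from the remaining part of the conditional law.

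Now condition also on the marks and the unmarked draws. The product between two consecutive marked diagonal matrices begins and ends with a transition matrix, so it is $2W$-flat. The same is true from the start of a window to its first mark. Lemma 1 or Lemma 5 therefore applies with $F=2W$, giving a value of $n$.

A window of length $n_0=\lceil4(n+1)/\kappa^2\rceil$ contains at least $n+1$ marks with probability at least $3/4$. It thus contracts any given distance in expectation by a factor of at most $\frac14+\frac34\cdot\frac12=\frac58$. Disjoint windows are independent given $\mathcal S$. After $t$ steps the factor is at most $(5/8)^{\lfloor t/n_0\rfloor}\le2e^{-t/(3n_0)}$. ∎

## Appendix B: Proof of Theorem 2

Constants now also depend on $q$ and $a$. The hypotheses are preserved when $b$ increases, so we may assume that $b$ exceeds any fixed constant. With $W=b^a$ and a large constant $K$, set

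$$n_0=\lceil\tau b^2\rceil+1,\qquad m=\lceil Kb\rceil,\qquad n=mn_0,\qquad\rho=(80nb^{2a})^{-1}.$$

Divide the boxes of $\Phi$ into $b^C$ cells of side at most $\rho/2$. By (2) and a union bound, every window of length $n_0$ has diameter at most 1 at every center, except with probability $b^Ce^{b-b^2}\le\varepsilon$. Assume this event and condition 3.

*Uniform forgetting.* Fix a center $c$. By the Schwarz lemma, each log factor changes by at most $2b^{2a}\rho$ on the complex polydisc of radius $\rho$ about $c$. The log weight of a path with at most $n+1$ steps therefore changes by at most $1/10$.

At real points of the polydisc, every window of length $n_0$ then has diameter at most $1+4/10<2$. Since $\tanh(1/2)<1/2$, (1) shows that every window of length $n$ has diameter at most $4\cdot2^{-m}$. Hence the function $\tilde\ell_t$, before Taylor truncation, is within $4\cdot2^{-m}$ of the exact increment $\log(\alpha_t\mathbf 1/\alpha_{t-1}\mathbf 1)$.

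*Polynomial approximation.* Divide the numerator or denominator of $\tilde\ell_t$ by its value at $c$. The result is an average of numbers $e^z$ with $|z|\le1/10$. So $\tilde\ell_t-\tilde\ell_t(c)$ is holomorphic and bounded by 1 on the polydisc. Cauchy's estimate on complex lines through $c$ bounds the degree-$m$ Taylor remainder by $2^{-m}$ at radius $\rho/2$. Summing over $t$,

$$|\Pi_c(\phi)-\ell(\phi)|\le5T2^{-m}\quad\text{for real }\phi\text{ with }\|\phi-c\|_\infty\le\rho/2.\tag{11}$$

There are $b^C$ polynomials, each of degree $O(b)$ in $q$ variables, and only the last $n+1$ observations and covariates are retained. This gives the stated cost. The constant terms are at most $Tb^C$ in size, and the other coefficients are at most $T\rho^{-m}$. Rounding each to $b^C$ bits adds an error of at most $2^{-m}$.

*Derivatives.* The same path argument, applied to all $T$ steps, shows that $\ell-\ell(\phi)$ is holomorphic and bounded by 1 within distance $(40Tb^{2a})^{-1}$ of any $\phi\in\Phi$. On half that polydisc, its derivatives of orders one to three are $e^{O(b)}$. Finite differences with step $e^{-K'b}$ thus give the first and second derivatives to error $\varepsilon/2$, for a large constant $K'$. Taking $K$ large relative to $K'$ makes the contribution of (11) at most $\varepsilon/2$.

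*The function $Q$.* Replace each log factor $\lambda(\phi)$ by $\lambda(\phi)+u\lambda(\phi')$, and apply the construction on $\Phi\times\Phi\times\{0\}$. At each center the weights are those of the original model, and no normalization was used away from the centers. The derivative in $u$ of the resulting log partition function at $u=0$ is $Q(\phi'\mid\phi)$. A finite difference in $u$ gives a piecewise polynomial approximation of it.

*Maximization.* In fixed dimension, feasibility of a fixed number of polynomial inequalities of degree $m$ can be decided in $m^{O(1)}$ arithmetic operations (Renegar, 1992). On each cell, bisect first on the value of the polynomial and then on the coordinates. This finds a box of side $e^{-K'b}$ containing an $\varepsilon/8$-maximizer of the polynomial. Both objectives are $e^{O(b)}$-Lipschitz on each cell. For large $K$ and $K'$, the center of the best such box is therefore an $\varepsilon$-maximizer over $\Phi$. ∎

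## Appendix C: Proof of Theorem 3

Parts 1 and 2 use the following observation. Suppose that each off-diagonal entry of a nonnegative $2\times2$ matrix $M$ is at most $1/20$ of each diagonal entry, and that the diagonal is positive. For $x=(1,1)$ and $x'=(e,1)$, we have $d_H(x,x')=1$ and

$$d_H(xM,x'M)\ge1-\log(1+1/20)-\log(1+e/20)>\tfrac12.\tag{12}$$

*Part 1.* Here $P(y)$ is proportional to $\operatorname{diag}(e^y,e^{-y})$. Standard Brownian motion stays in $[-h,h]$ until time $n$ with probability at least $\frac12e^{-\pi^2n/(8h^2)}$. So all partial sums of the $n$ observations lie in $[-W/8,W/8]$ with probability at least $\frac12e^{-80n/W^2}$.

On this event, remove the common factors from the product, including $(1-e^{-W})^n$. Each diagonal entry is then at least $e^{-W/8}$. A path with $k$ switches has weight at most $(2e^{-W})^ke^{(2k+1)W/8}$. Each off-diagonal entry is therefore at most

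$$e^{W/8}\sum_{k\ge1}(2ne^{-3W/4})^k\le4ne^{-5W/8}\le\tfrac1{20}e^{-W/8}.$$

Now apply (12).

*Part 2.* Split a linear dependence into its positive and negative coefficients. Integration shows that the two parts have equal total weight. Hence there are probability vectors $p_1,p_2$ with disjoint supports and the same mixture density $g$. Partition the states into two classes containing these supports.

Put $\sigma=e^{-W}$, and give every state in class $k$ the transition row $(1-N\sigma)p_k+\sigma\mathbf 1^\top$. Let $E$ be the $N\times2$ matrix of class indicators. Since $g(y_t)\ge\kappa\max_if^{(i)}(y_t)$,

$$\Gamma P(y_t)E=(1-N\sigma)\,g(y_t)\,E\,(I+R_t),$$

where the entries of $R_t$ lie in $[0,2N\sigma/\kappa]$. For $n\le ce^W$, the product of the matrices $I+R_t$ is $I$ plus a nonnegative matrix with entries at most $1/20$.

Choose $x$ with $xE=(1,1)$, and obtain $x'$ by multiplying the first class by $e$. Multiplication by $E$ does not increase $d_H$, so (12) proves the claim.

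*Part 3.* Write $T=K^4$ and use $K$ blocks of length $K^3$. Fill block $j$ with the value $j/K$ if a bit $z_j$ equals 1, and with the value 4 otherwise.

The likelihood is at most $\prod_t\max_if^{(i)}(y_t)$. The path that uses the better state in each block attains this bound up to a factor $T^{O(K)}$. Hence

$$\ell(\mu)=\text{const}+\sum_t\left(|y_t-\mu|-\tfrac12(y_t-\mu)^2\right)+O(K\log K).$$

The second difference at $\mu=j/K$ with step $1/K$ is $(2z_j-1)K^2+O(K\log K)$. For large $K$ its sign reveals $z_j$, even when each value is in error by 1. The summary therefore determines all $K$ bits. ∎
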